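\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Us}{U_\star}
\newcommand{\Vs}{V_\star}
\newcommand{\nb}{\bar n}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\dist}{\operatorname{dist}}

\title{Decentralized Riemannian natural gradient descent completes a matrix from a random start, whatever its condition number}
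\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kronecker-product approximation of the Riemannian Fisher information matrix makes a natural gradient about as cheap to communicate as a gradient. The existing guarantee for the resulting decentralized method is an $\cO(1/K)$ rate to a stationary point, which shows no benefit from the Fisher information. We prove that there is a large benefit in low-rank matrix completion. With unit step size and geometrically decreasing damping, the method converges linearly to the unknown matrix from a random initial point. For an incoherent $n\times n$ matrix of rank at most $d$, it needs $n\,\mathrm{poly}(d,\log n)$ observed entries and $\cO(\log n\,\log(n/\varepsilon))$ iterations to reach accuracy $\varepsilon$. Neither bound depends on the condition number, even logarithmically. Every iteration uses the same entries, there is no spectral step or trimming, and the rank may be overestimated. We also show that, for all time, the iterates stay close to those of a subspace iteration on the fully observed matrix.
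\end{abstract}

\section{Introduction}
We consider low-rank matrix completion (LRMC) on the Grassmann manifold,
\begin{equation}\label{prob}
\min_{U\in \mathrm{Gr}(n,d)}\ \varphi(U):=\frac1{2p}\sum_{\nu=1}^N\sum_{j\in\cD_\nu}\ \min_{v\in\R^d}\|\cP_j(Uv-x_j)\|^2 .
\end{equation}
Here $x_1,\dots,x_T$ are the columns of an unknown matrix $X\in\R^{n\times T}$. Each entry is observed with probability $p$, and $\cP_j$ is the diagonal projector onto the observed coordinates of $x_j$. The columns are divided among $N\le T$ agents in a network, and agent $\nu$ holds the observations of the columns in $\cD_\nu$.

Hu, Deng, Li and Li \cite{hdll} proposed the decentralized Riemannian natural gradient descent (DRNGD) method for a class of problems that includes \eqref{prob}. Following \cite{hu}, they approximate the Riemannian Fisher information matrix (RFIM) by a Kronecker product. For \eqref{prob}, only one $d\times d$ factor has to be communicated. In their experiments, which start at random, DRNGD outperforms gradient tracking. Their theorem, however, states the same $\cO(1/K)$ stationarity rate as for gradient tracking. This leaves two questions. Does the natural gradient iteration find $X$ from a random start? And what is provably gained by communicating the factor? We answer both for a version of the method with decreasing damping. It finds $X$, and the factor removes all dependence on the condition number $\kappa$ of $X$.

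\subsection{Literature review}
Decentralized Riemannian gradient methods are analyzed in \cite{chen21}, and LRMC continues to serve as a test problem for their successors \cite{lihu}. General stationarity guarantees do not say whether the missing entries are recovered. Even for one agent, the global behavior of \eqref{prob} is difficult. The guarantee for Grassmannian gradient descent with missing data in \cite{zb} is local, and the landscape analysis in \cite{as} leaves partial observations open.

Scaling the gradient by a $d\times d$ Gram matrix is an established idea \cite{ns,ba}. Scaled gradient descent \cite{tmc} converges at a rate independent of $\kappa$ after spectral initialization, but its sample bound is polynomial in $\kappa$. From a random start, preconditioned methods have been analyzed for fully observed matrices \cite{jia}, and for matrix sensing under a restricted isometry condition that depends polynomially on $\kappa$ \cite{xscm}. Entry sampling satisfies no such isometry. For LRMC on one fixed sample, the closest results concern gradient descent with a small initialization. They treat symmetric matrices of rank one \cite{kc}, and symmetric matrices of higher rank with bounds polynomial in $\kappa$ and the rank \cite{mf}.

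Other kinds of algorithms can avoid a polynomial dependence on $\kappa$. These include stagewise methods with fresh samples \cite{hw,jn}, nuclear norm minimization \cite{yan}, Riemannian methods with a multiscale initialization \cite{cly}, whose sample bounds contain $\log\kappa$, and the randomized nonconvex algorithm of \cite{opt}. The recent ones have a much better dependence on the rank than ours. Our subject is what a single local iteration achieves without help from such a procedure.

\subsection{Our Contributions}
\begin{itemize}
\item We prove global linear convergence of a damped DRNGD method for \eqref{prob}, in the entrywise norm (Theorem \ref{thm}). One high-probability event covers all choices of the singular values, including zero ones. To our knowledge, this is the first guarantee for a gradient-type iteration for LRMC that combines a random start, a fixed sample, and sample and iteration bounds free of $\kappa$. It is new even for $N=1$.
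\item We determine the whole trajectory. Although only a vanishing fraction of the entries need be observed, the iterates follow the fully observed iteration uniformly in time, including while it escapes from saddle regions.
\item We give a way to handle sample reuse along an unstable trajectory (Lemma \ref{lem:chain}). Deleting a row or column of the data perturbs the iterates, and each escape can amplify a perturbation by $\sqrt n$. All of this amplification passes through finitely many small coefficient matrices. We freeze those matrices, analyze the stable recursion that remains, and take a union bound over their values.
\end{itemize}
Several ingredients are borrowed. The link between completion algorithms and subspace iteration appears in \cite{ns,hardt}, and geometrically decreasing damping in \cite{zcz}. We use leave-one-out sequences \cite{mwcc,dc} and the triangular normalization of Bauer's staircase iteration \cite{bauer}. Our reflection argument plays the role of the random-sign sequences of \cite{ccfm}.

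\subsection{Notation}
The Frobenius, spectral and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$. If $F$ has $r$ rows, then $|F|_\infty$ is $\sqrt r$ times its largest Euclidean row norm, so $\|F\|\le|F|_\infty$. The entrywise product is $\circ$. We write $\dist(U,U')$ for the spectral norm of the difference of the orthogonal projectors onto the two column spaces. The observed set is $\Omega$, and $\cP_\Omega$ sets all other entries to zero. Finally,
\[
\nb=\max\{n,T\},\qquad m=p\min\{n,T\},\qquad H_{ij}=p^{-1}\mathbf 1\{(i,j)\in\Omega\}-1 .
\]
The expected number of observations is $m\nb$.

\section{Preliminaries}
\subsection{Optimization on the Grassmann manifold}
We represent a point of $\mathrm{Gr}(n,d)$ by any basis $U\in\R^{n\times d}$, not necessarily orthonormal. The retraction of a direction $D$ with $U^\top D=0$ is the column space of $U+D$ \cite{ams}. This is the same subspace that the polar retraction gives. Whenever the inverses exist, put
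\[
v_j(U)=(U^\top\cP_jU)^{-1}U^\top\cP_jx_j,\qquad V(U)=[v_1(U),\dots,v_T(U)]^\top,\qquad \hat X(U)=UV(U)^\top .
\]
The completion $\hat X(U)$ depends only on the column space of $U$. The gradient and the normal equations are
\begin{equation}\label{eq:normal}
\nabla\varphi(U)=p^{-1}\cP_\Omega(\hat X(U)-X)V(U),\qquad U^\top\cP_\Omega(\hat X(U)-X)=0 .
\end{equation}

\subsection{The Kronecker-product approximation of the RFIM}
For orthonormal $U$, the approximate RFIM of \cite{hu,hdll} is, in our normalization,
\[
A(U)\otimes(I-UU^\top),\qquad A(U)=V(U)^\top V(U)\in\R^{d\times d}.
\]
At the solution, the eigenvalues of $A(U)$ are the squared singular values of $X$. Damping replaces $A(U)$ by $A(U)+\lambda I$. In a general basis the damped factor is
\[
M(U,\lambda)=A(U)+\lambda(U^\top U)^{-1}.
\]

\section{Decentralized Riemannian natural gradient method with decreasing damping}
\subsection{The centralized iteration}
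The damped natural gradient step with unit step size is
\begin{equation}\label{eq:step}
U^+=U-\nabla\varphi(U)\,M(U,\lambda)^{-1}.
\end{equation}
It commutes with right multiplication of $U$ by an invertible matrix. We use the schedule
\[
\lambda_k=\lambda_0e^{-k/\tau},\qquad 1\le\tau\le\log n .
\]
The damping keeps the directions of $U$ that have not yet found a signal from fitting the sampling error.

\subsection{Communication of the Kronecker factor}
Let $W$ be the mixing matrix of the network, and let $w^t_{\nu\nu'}$ be the entries of $W^t$. As in \cite{hdll}, the agents exchange bases, gradients and $d\times d$ factors, with $t$ gossip rounds at a time. Besides the step size and the damping, we make two changes.

First, the bases are averaged linearly. A consensus direction projected by $I-UU^\top$ vanishes when the agents hold different bases of one subspace. Such a mismatch is harmful here, because it mixes the large eigenvalues of the local factors into the small ones.

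Second, the agents average their current gradients and factors, without tracking. This suffices because every local gradient vanishes at the solution. The averaged factor is positive semidefinite, so the switching rule of \cite{hdll} is not needed.

\subsection{Our algorithm: damped DRNGD}
\begin{algorithm}[H]
\caption{Damped DRNGD for solving \eqref{prob}.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\lambda_0$, $\tau$, $t$, and $U_0\in\R^{n\times d}$ with independent $N(0,1/n)$ entries. Set $U_{\nu,0}=U_0$ for all $\nu$.
\FOR{$k=0,1,2,\dots$, at every agent $\nu$}
\STATE Compute $v_j=v_j(U_{\nu,k})$ and $\hat x_{j,k}=U_{\nu,k}v_j$ for $j\in\cD_\nu$.
\STATE Form $g_\nu=\frac Np\sum_{j\in\cD_\nu}\cP_j(\hat x_{j,k}-x_j)v_j^\top$ and $\hat A_\nu=N\sum_{j\in\cD_\nu}v_jv_j^\top$.
\STATE Set $y_\nu=\sum_{\nu'}w^t_{\nu\nu'}g_{\nu'}$ and $M_\nu=\sum_{\nu'}w^t_{\nu\nu'}\hat A_{\nu'}+\lambda_k(U_{\nu,k}^\top U_{\nu,k})^{-1}$.
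\STATE Update $U_{\nu,k+1}=\sum_{\nu'}w^t_{\nu\nu'}\big(U_{\nu',k}-y_{\nu'}M_{\nu'}^{-1}\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}
The estimate at iteration $k$ is $\hat X_k=[\hat x_{1,k},\dots,\hat x_{T,k}]$. An iteration takes $2t$ rounds, and a round sends $\cO(nd)$ numbers along each edge. For $N=1$ the algorithm is exactly \eqref{eq:step}.

\subsection{Convergence analysis}\label{sec:conv}
\begin{assum}\label{as:graph}
The matrix $W$ is symmetric, nonnegative and doubly stochastic, with second largest singular value $\sigma_W<1$.
\end{assum}

\begin{assum}\label{as:X}
We have $X=\Us\Sigma\Vs^\top$, where $\Us\in\R^{n\times d}$ and $\Vs\in\R^{T\times d}$ are fixed matrices with orthonormal columns, $|\Us|_\infty^2\le\mu d$, $|\Vs|_\infty^2\le\mu d$, and $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d)\ne0$ with $\sigma_1\ge\dots\ge\sigma_d\ge0$. Each entry is observed with probability $p$, independently of the others and of $U_0$.
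\end{assum}

The analysis starts from an identity: a natural gradient step is a step of shifted subspace iteration for a perturbed matrix.

\begin{lem}\label{lem:id}
Let $Y=X+H\circ(X-\hat X(U))$. Then $Y^\top U=V(U)U^\top U$, and the step \eqref{eq:step} satisfies
\[
U^+M(U,\lambda)\,U^\top U=(\lambda I+YY^\top)U .
\]
\end{lem}

The proofs of Lemma \ref{lem:id} and of the following theorem are in Appendix \ref{app:proofs}.

\begin{thm}\label{thm}
There is an absolute constant $C_0$ with the following property. Suppose that Assumptions \ref{as:graph} and \ref{as:X} hold. Let $0<\eta\le1/2$, $1\le\tau\le\log n$, and
\[
\Lambda=\frac{\mu d\log\nb}{\eta}\,\exp\sqrt{\frac{\log n}{\tau}},\qquad m\ge\Lambda^{C_0},\qquad t\ge\frac{C_0\log\nb}{1-\sigma_W}.
\]
Then, with probability at least $1-\eta$, the following holds simultaneously for all $\Sigma$ as in Assumption \ref{as:X} and all $\lambda_0\ge\sigma_1^2$. Algorithm \ref{alg} is well defined, and for all $k\ge0$ and all agents $\nu$,
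\begin{gather}
\|\hat X_k-X\|\le\sqrt{nT}\,\|\hat X_k-X\|_{\max}\le\Lambda^{C_0}\sqrt{\lambda_0}\;e^{-k/(2\tau)},\label{eq:main1}\\
\dist\Big(U_{\nu,k},\ \prod_{s<k}(\lambda_sI+XX^\top)\,U_0\Big)\le m^{-1/11}.\label{eq:main2}
\end{gather}
\end{thm}

\begin{remark}
The value $\lambda_0$ may depend on the data. The choice $\lambda_0=2p^{-1}\|\cP_\Omega X\|^2$ lies between $\|X\|^2$ and $3\|X\|^2$, by Lemma \ref{lem:chain}(a) applied to $[\Us,0]$. Relative error $\varepsilon$ is then reached after $\cO(\tau\log(\Lambda/\varepsilon))$ iterations. For $\tau=\log n$ this takes
\[
\nb\,(\mu d\log\nb/\eta)^{\cO(1)}\ \text{observations}\qquad\text{and}\qquad \cO\Big(\frac{\log^2\nb\,\log(\Lambda/\varepsilon)}{1-\sigma_W}\Big)\ \text{rounds}.
\]
For $\tau=1$, the iteration count is $\cO(\log(\Lambda/\varepsilon))$, and the sample bound grows by a factor $n^{o(1)}$. For comparison, when $p=1$ and $\sigma_d>0$, the Riemannian Hessian of $\varphi$ at the solution has condition number $\kappa^2=\sigma_1^2/\sigma_d^2$. Gradient descent with a fixed step size then needs order $\kappa^2$ iterations per digit of accuracy, even locally.
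\end{remark}

\begin{remark}
Only an upper bound $d$ on the rank is needed. Split the $n$ coordinates into $d$ nearly equal blocks. If $X$ has rank $r<d$, extend its left singular vectors by $d-r$ orthonormal vectors that are orthogonal to them and constant on each block. Do the same on the right. This increases $\mu$ by at most $2$.
\end{remark}

\section{Concluding Remarks}
For LRMC, one communicated $d\times d$ factor and a scalar damping schedule give global linear convergence with no dependence on the condition number. The result has limits. The exponent $C_0$ is large and we have not optimized it, so the sample bound is far from optimal in the rank and does not cover the small oversampling ratios used in experiments. The observations are noiseless, the arithmetic is exact, and each iteration uses logarithmically many gossip rounds. We prove nothing about DRNGD with fixed damping and $t=1$. It remains open whether $\mu d\,\nb\,\mathrm{polylog}(\nb)$ entries suffice for Algorithm \ref{alg}.

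\begin{thebibliography}{99}\small
\bibitem{ams} P.-A. Absil, R. Mahony, R. Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton, 2008.
\bibitem{as} K. Ahn, F. Suarez. Riemannian perspective on matrix factorization. arXiv:2102.00937.
\bibitem{bauer} F. L. Bauer. Das Verfahren der Treppeniteration und verwandte Verfahren zur L\"osung algebraischer Eigenwertprobleme. \emph{Z. Angew. Math. Phys.}, 1957.
\bibitem{ba} N. Boumal, P.-A. Absil. Low-rank matrix completion via preconditioned optimization on the Grassmann manifold. \emph{Linear Algebra Appl.}, 2015.
\bibitem{cly} J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
\bibitem{chen21} S. Chen, A. Garcia, M. Hong, S. Shahrampour. Decentralized Riemannian gradient descent on the Stiefel manifold. \emph{ICML}, 2021.
\bibitem{ccfm} Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Math. Program.}, 2019.
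\bibitem{dc} L. Ding, Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{hardt} M. Hardt. Understanding alternating minimization for matrix completion. \emph{FOCS}, 2014.
\bibitem{hw} M. Hardt, M. Wootters. Fast matrix completion without the condition number. \emph{COLT}, 2014.
\bibitem{hu} J. Hu, R. Ao, A. M.-C. So, M. Yang, Z. Wen. Riemannian natural gradient methods. \emph{SIAM J. Sci. Comput.}, 2024.
\bibitem{hdll} J. Hu, K. Deng, N. Li, Q. Li. Decentralized Riemannian natural gradient methods with Kronecker-product approximations. arXiv:2303.09611.
\bibitem{jn} P. Jain, P. Netrapalli. Fast exact matrix completion with finite samples. \emph{COLT}, 2015.
\bibitem{jia} X. Jia, H. Wang, J. Peng, X. Feng, D. Meng. Preconditioning matters: fast global convergence of non-convex matrix factorization via scaled gradient descent. \emph{NeurIPS}, 2023.
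\bibitem{kc} D. Kim, H. W. Chung. Rank-1 matrix completion with gradient descent and small random initialization. \emph{NeurIPS}, 2023.
\bibitem{lihu} S. Li, J. Hu. A retraction-free EXTRA method for decentralized optimization on the Stiefel manifold. arXiv:2604.23754.
\bibitem{mwcc} C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. \emph{Found. Comput. Math.}, 2020.
\bibitem{mf} J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. \emph{COLT}, 2024.
\bibitem{ns} T. Ngo, Y. Saad. Scaled gradients on Grassmann manifolds for matrix completion. \emph{NIPS}, 2012.
\bibitem{opt} Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
\bibitem{sst} A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 2006.
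\bibitem{tmc} T. Tong, C. Ma, Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. \emph{JMLR}, 2021.
\bibitem{ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{xscm} X. Xu, Y. Shen, Y. Chi, C. Ma. The power of preconditioning in overparameterized low-rank matrix sensing. \emph{ICML}, 2023.
\bibitem{yan} H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
\bibitem{zb} D. Zhang, L. Balzano. Convergence of a Grassmannian gradient descent algorithm for subspace estimation from undersampled data. arXiv:1610.00199.
\bibitem{zcz} G. Zhang, H.-M. Chiu, R. Y. Zhang. Fast and accurate estimation of low-rank matrices from noisy measurements via preconditioned non-convex gradient descent. \emph{AISTATS}, 2024.
\end{thebibliography}

\appendix
\section{Conventions and the initial point}
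The letter $C$ denotes absolute constants that may change from line to line, and $a\lesssim b$ means $a\le\Lambda^Cb$. We use
\[
B=\Lambda^{C_1},\qquad\gamma=\nb^{-C_2},\qquad\delta=m^{-1/4},\qquad\delta_1=m^{-1/10}.
\]
The absolute constants $C_1,C_2,C_0$ are chosen large, in this order. The constants $C$, including those hidden in $\lesssim$, do not depend on them. Since $C_0$ is chosen last, every power $B^C$ below is at most $m^{1/200}\le\nb$. Also $N\sigma_W^t\le\gamma$.

Let $\cP_\perp=I-\Us\Us^\top$. Choose an orthogonal matrix $O$, depending only on $\Us^\top U_0$, such that $L_0=\sqrt n\,\Us^\top U_0O$ is lower triangular. Put
\[
G=\cP_\perp U_0O,\qquad \Theta_0=U_0O=n^{-1/2}\Us L_0+G .
\]
Since $O$ is independent of $\cP_\perp U_0$, the matrix $G$ has the law of $\cP_\perp U_0$. With probability at least $1-\eta/2$,
\begin{equation}\label{eq:event}
\|H\|_2\le\delta\sqrt{nT},\qquad \|L_0\|+\|L_0^{-1}\|+|G|_\infty\lesssim1,\qquad\sigma_{\min}(G)\ge1/2 .
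\end{equation}
Indeed, the matrix Bernstein inequality gives $\|H\|_2\le C\sqrt{\nb\log\nb/p}$, and Gaussian tails give $|G|_\infty\le C\sqrt{d\log\nb}$, each with probability at least $1-1/\nb$. The last bound in \eqref{eq:event} fails with probability at most $2e^{-n/C}$; see \cite{ver} for these facts. Finally, $L_0$ has the singular values of a standard Gaussian $d\times d$ matrix, so $\E\|L_0\|^2=d^2$ and $\Pr(\|L_0^{-1}\|_2\ge x)\le2.35\sqrt d/x$ \cite{sst}. We take $C_1$ so large that $d$, $\log\nb$, $|\Us|_\infty$, $|\Vs|_\infty$ and, on \eqref{eq:event}, $|G|_\infty$ are at most $B$.

\section{Proofs in Subsection \ref{sec:conv}}\label{app:proofs}
\subsection{Proof of Lemma \ref{lem:id}}
Write $V=V(U)$ and $M=M(U,\lambda)$. We have $Y=UV^\top+p^{-1}\cP_\Omega(X-UV^\top)$. By \eqref{eq:normal}, $Y^\top U=VU^\top U$ and $YV=UV^\top V-\nabla\varphi(U)$. Hence $(\lambda I+YY^\top)U=(UM-\nabla\varphi(U))U^\top U=U^+MU^\top U$. \qed

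\subsection{Reusing the sample}
Let $v_j^\star\in\R^d$ be the $j$-th row of $\Vs$. Let $Z=[\Theta,E]\in\R^{n\times2d}$ be such that all $\Theta^\top\cP_j\Theta$ are invertible. Define $\cR(Z)\in\R^{n\times T}$ to have columns
\[
Ev_j^\star-\Theta(\Theta^\top\cP_j\Theta)^{-1}\Theta^\top\cP_jEv_j^\star .
\]
This is the error made in completing $E\Vs^\top$ with the basis $\Theta$. It does not change if we change the basis of the column space of $\Theta$, or add vectors of that space to the columns of $E$. Put
\[
\cN=\cN(Z)=H\circ\cR(Z),\qquad \Psi(Z)=[\cN\cN^\top\Theta,\ \cN\Vs]\in\R^{n\times2d}.
\]
None of these maps involves $\Sigma$.

\begin{defi}
A \emph{chain} is a sequence $Z_1,\dots,Z_K\in\R^{n\times 2d}$ with $K\le B$ and the following properties. The first $d$ columns of each $Z_s$ have least singular value at least $1/B$. The matrices $\Psi(Z_r)$ are defined for $r<K$. There are coefficient matrices $\Pi=(\Pi_s^U,\Pi_s^G,\Pi_{rs})$, each of norm at most $B$, such that
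\begin{equation}\label{eq:chain}
\Big\|Z_s-\Us\Pi^U_s-G\Pi^G_s-\sum_{r<s}\cP_\perp\Psi(Z_r)\Pi_{rs}\Big\|\le\nb^{-2}\qquad(s\le K).
\end{equation}
Let $O_1=I_{2d}-2e_1e_1^\top$. The chain is \emph{$\alpha$-symmetric} if, for some orthogonal reflection $O_0$ of $\R^d$, each coefficient matrix is within $\alpha$ of its counterpart in
\[
\Pi^\dagger=(\Pi_s^UO_1,\ O_0\Pi_s^GO_1,\ O_1\Pi_{rs}O_1).
\]
\end{defi}

The coefficients may depend on $\Omega$ and $U_0$ in any way.

\begin{lem}\label{lem:chain}
With probability at least $1-\eta$, the bounds \eqref{eq:event} hold and the last element $Z=[\Theta,E]$ of every chain satisfies the following.
\begin{itemize}
\item[(a)] $\|p^{-1}\Theta^\top\cP_j\Theta-\Theta^\top\Theta\|\le\delta$ for all $j$. In particular, $\Psi(Z)$ is defined.
\item[(b)] $\|\cR(Z)\|_{\max}\le B^C/\sqrt{nT}$, $\ \|\cR(Z)\|\le B^C\|E\|$ and $\|\Psi(Z)\|\le B^C\delta\|E\|$.
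\item[(c)] If the chain is $\alpha$-symmetric, then
$\|\Us^\top\cN\cN^\top\Theta e_1\|+\|\Vs^\top\cN^\top\Theta e_1\|\le B^C\sqrt\delta\,(\alpha+n^{-1/2})$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: a truncated map.} We define $\Psi_H(Z)$ for arbitrary real matrices $H$ and $Z$. Let $z_i$ be the $i$-th row of $Z$, projected onto the ball of radius $4B^2/\sqrt n$, and let $\bar Z$ have rows $z_i$. Let $[\cdot]_\delta$ be the projection onto the Frobenius ball of radius $\delta$. Let $\phi(x)=1/\max\{x,1/(2B^2)\}$ act on symmetric matrices through their eigenvalues; it is $4B^4$-Lipschitz in the Frobenius norm. With superscripts denoting $d\times d$ blocks, put
\begin{gather*}
\Xi=\sum_iz_iz_i^\top,\qquad h_j=\sum_iH_{ij}z_iz_i^\top,\qquad \Xi_j=\Xi+[h_j]_\delta,\\
f_j=\begin{pmatrix}-\phi(\Xi_j^{11})\,\Xi_j^{12}v_j^\star\\ v_j^\star\end{pmatrix},\qquad h_i'=\sum_jH_{ij}f_jf_j^\top,\qquad
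e_i^\top\Psi_H(Z)=z_i^\top[h'_i]_\delta\begin{pmatrix}-\Xi^{11}&0\\-\Xi^{21}&I\end{pmatrix}.
\end{gather*}
For the actual $H$, call $Z$ \emph{untruncated} if $|Z|_\infty\le4B^2$, all $\|h_j\|$ and $\|h_i'\|$ are at most $\delta$, and $\sigma_{\min}(\Theta)\ge1/B$. In that case $\Xi_j=p^{-1}Z^\top\cP_jZ$, the map $\phi$ acts as inversion, and $\cR(Z)_{ij}=z_i^\top f_j$. The normal equations give $\cN^\top\Theta=-\cR(Z)^\top\Theta$. It follows that $\Psi_H(Z)=\Psi(Z)$.

For all $H$ and $Z$, the definition gives
\begin{equation}\label{eq:basic}
\|f_j\|\le B^C/\sqrt T,\qquad|\Psi_H(Z)|_\infty\le B^C\delta,\qquad\Psi_H([\Theta,0])=0,\qquad\Psi_H(ZO_1)=\Psi_H(Z)O_1 .
\end{equation}
For the estimates that follow, assume $\|H\|_2\le\delta\sqrt{nT}$. We measure an indexed family by the square root of the sum of its squared norms. If $Z$ changes by $e$, then, in order and up to factors $B^C$, the changes are at most
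\begin{equation}\label{eq:lip}
\begin{array}{ccccccc}
(z_iz_i^\top)&\Xi&(h_j)&(f_j)&(f_jf_j^\top)&(h_i')&\Psi_H\\ \hline
e/\sqrt n&e&\delta\sqrt T\,e&e&e/\sqrt T&\delta\sqrt n\,e&\delta e
\end{array}
\end{equation}
Next, keep $Z$ fixed and replace one column or row of $H$ by zero. This does not increase $\|H\|_2$.
\begin{itemize}
\item If column $j$ is removed, then $f_{j'}$ is unchanged for $j'\ne j$, and $h_i'$ changes by $H_{ij}f_jf_j^\top$. So $\Psi_H$ changes by at most $B^C\delta/\sqrt T$.
\item If row $i$ is removed, then $h_j$ changes by $H_{ij}z_iz_i^\top$, so $(f_j)$ changes by at most $B^C\delta/\sqrt n$. The same bound holds for $\Psi_H$: use \eqref{eq:basic} for row $i$ and the last steps of \eqref{eq:lip} for the other rows.
\end{itemize}

\emph{Step 2: frozen coefficients.} For a deterministic list $\Pi$ of coefficients, define
\begin{equation}\label{eq:frozen}
Z_s^\Pi=\Us\Pi^U_s+G\Pi_s^G+\sum_{r<s}\cP_\perp\Psi_H(Z_r^\Pi)\Pi_{rs}.
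\end{equation}
The Lipschitz constant of $\Psi_H$ is at most $B^C\delta\le1/(2B^2)$. So \eqref{eq:frozen} is \emph{stable}: a sequence that satisfies each equation up to an error $e$ is within $2e$ of $(Z_s^\Pi)$, term by term. Fix a net of coefficient lists that approximates every coefficient matrix within $\nb^{-2}$. It can be chosen with at most $\exp(B^C)$ elements. In Steps 3 and 4, $\Pi$ is a fixed element of the net.

\emph{Step 3: leaving one out.} Run \eqref{eq:frozen} with column $j$ of $H$ removed, and mark the resulting quantities by $(j)$. By Step 1 and stability, each $Z_s^\Pi$ changes by at most $B^C\delta/\sqrt T$. Hence, at every $s$,
\[
\Big\|h_j-\sum_iH_{ij}z_i^{(j)}z_i^{(j)\top}\Big\|\le\|H\|_2\cdot\frac{B^C\delta}{\sqrt{nT}}\le B^C\delta^2\le\frac\delta4 .
\]
If row $i$ is removed instead, then $Z_s^\Pi$ and $(f_j)$ change by at most $B^C\delta/\sqrt n$. In the same way,
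\[
\Big\|h_i'-\sum_jH_{ij}f_j^{(i)}f_j^{(i)\top}\Big\|\le\frac\delta4 .
\]
The vectors $z_i^{(j)}$ and $f_j^{(i)}$ are defined and bounded for every $H$, and they are independent of the removed column or row. Given them, each entry of either sum is a sum of independent centered variables, with maximal size and total variance at most $B^C/m$. By Bernstein's inequality, each sum has norm at most $\delta/4$ except with probability $8d^2\exp(-\sqrt m/B^C)$. Outside these events, on \eqref{eq:event},
\begin{equation}\label{eq:half}
\|h_j\|\le\delta/2\quad\text{and}\quad\|h_i'\|\le\delta/2\qquad\text{at every }Z_s^\Pi .
\end{equation}

\emph{Step 4: reflection.} Let $\Psi_H^{(2)}$ denote the last $d$ columns of $\Psi_H$, and put
\[
\chi(Z)=\big(\Us^\top\Psi_H(Z)e_1,\ \Psi_H^{(2)}(Z)^\top\bar Ze_1\big)\in\R^{2d}.
\]
For untruncated $Z$, these are the two vectors in (c). By \eqref{eq:basic} and \eqref{eq:lip}, $\chi$ is $B^C\delta$-Lipschitz and $\chi(ZO_1)=-\chi(Z)$. Condition on $H$ with $\|H\|_2\le\delta\sqrt{nT}$. By stability, $\chi(Z_s^\Pi)$ is a $B^C\delta$-Lipschitz function of $G$. Gaussian concentration, applied to each coordinate, gives
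\begin{equation}\label{eq:conc}
\|\chi(Z_s^\Pi)-\E_G\chi(Z_s^\Pi)\|\le\sqrt{\delta/n}
\end{equation}
except with probability $4d\exp(-m^{1/4}/B^C)$.

Let $O_0$ be any orthogonal reflection. By induction and \eqref{eq:basic}, replacing $(\Pi,G)$ by $(\Pi^\dagger,GO_0)$ turns $Z_s^\Pi$ into $Z_s^\Pi O_1$. Since $GO_0$ and $G$ have the same law, $\E_G\chi(Z_s^{\Pi^\dagger})=-\E_G\chi(Z_s^\Pi)$. If the matrices in $\Pi$ and $\Pi^\dagger$ differ by at most $\alpha'$, stability gives $\|Z_s^\Pi-Z_s^{\Pi^\dagger}\|\le B^C\alpha'(1+\|G\|)$. Since $\E\|G\|\le\sqrt d$, we obtain
\begin{equation}\label{eq:mean}
\|\E_G\chi(Z_s^\Pi)\|\le B^C\delta\alpha' .
\end{equation}
This implication is deterministic, so no union bound over $O_0$ is needed.

\emph{Step 5: all chains.} By a union bound, with probability at least $1-\eta$, the bounds \eqref{eq:event}, \eqref{eq:half} and \eqref{eq:conc} hold throughout the net. Take any chain, and let $\Pi$ be a net element within $\nb^{-2}$ of its coefficients. Suppose that $Z_1,\dots,Z_{s-1}$ are untruncated. Then \eqref{eq:chain} holds up to index $s$ with $\Psi_H$ in place of $\Psi$. By stability, $\|Z_s-Z_s^\Pi\|\le B^C\nb^{-2}$. By \eqref{eq:lip} and \eqref{eq:half}, all $\|h_j\|$ and $\|h_i'\|$ at $Z_s$ are at most $\delta$. Since $|\cP_\perp F|_\infty\le2B|F|_\infty$, we also have $|Z_s|_\infty\le2B^2+B^C\delta+1\le4B^2$. So $Z_s$ is untruncated, and by induction the whole chain is.

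This proves (a) and the first bound in (b). For the other two bounds, apply \eqref{eq:lip} to $Z$ and $[\Theta,0]$; at the latter point $\Psi_H=0$ and $z_i^\top f_j=0$ for all $i,j$. Part (c) follows from \eqref{eq:conc} and \eqref{eq:mean} with $\alpha'=\alpha+2\nb^{-2}$.
\end{proof}

The event of Lemma \ref{lem:chain} does not involve $\Sigma$ or $\lambda_0$. From now on we work on this event, and all arguments are deterministic.

\subsection{Perturbed subspace iteration}
Put $\rho_k=\sqrt{\lambda_k}$, $S_k=\Sigma/\rho_k$ and $D_k=I+S_k^2$, with diagonal entries $S_{k,l}$ and $D_{k,l}$. Let $c_k$ be the diagonal matrix with entries
\[
c_{k,l}=\min\Big\{1,\ n^{-1/2}\prod_{s<k}D_{s,l}\Big\}.
\]
This is the predicted size of the overlap with the $l$-th singular vector. Both $D_{k,l}$ and $c_{k,l}$ are nonincreasing in $l$, so $J_k=\{l:c_{k,l}=1\}$ is an initial segment of $\{1,\dots,d\}$. Define
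\[
\omega_k=\max_l\min\{S_{k,l},1/S_{k,l}\},\qquad\hat\omega_k=\min\{1,\sqrt n\,\omega_k\},\qquad\cK=\{k:\omega_k\ge\nb^{-3}\}.
\]
The set $\cK$ consists of the times at which $\rho_k$ is near some singular value. Its size is bounded independently of $\Sigma$, and this is why $\kappa$ does not enter the sample bound.

\begin{lem}\label{lem:sched}
\begin{itemize}
\item[(a)] $1/2\le\omega_{k+1}/\omega_k\le2$, $\ |\cK|\lesssim1$, $\ \sum_{k\notin\cK}\omega_k\lesssim\nb^{-3}$ and $\sum_k\omega_k\le\sum_k\hat\omega_k\lesssim1$.
\item[(b)] If $l\notin J_k$, then $S_{k,l}\lesssim\omega_k\le1$.
\item[(c)] If $l\in J_{k+1}$, then $c_{k,l}^{-1}D_{k,l}^{-1/2}\lesssim\omega_k$.
\end{itemize}
\end{lem}

\begin{proof}
Each nonzero $S_{k,l}$ is geometric in $k$ with ratio $e^{1/(2\tau)}$. So $|\cK|\le d(12\tau\log\nb+1)$, and (a) follows by summing geometric series.

For (b), suppose that $S_{k,l}^2=e^x$ with $x>1$. Since $S_{0,l}\le1$, we have $k\ge x\tau$. Therefore
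\[
\tfrac12\log n>\sum_{s<k}\log D_{s,l}\ge\sum_{1\le i\le x\tau}(x-i/\tau)\ge\tfrac\tau2(x-1)^2 .
\]
Thus $x\le1+\sqrt{\log n/\tau}$. So $S_{k,l}\lesssim1$ in all cases, and hence $S_{k,l}\lesssim\min\{S_{k,l},1/S_{k,l}\}$.

For (c), we have $\frac12\log n\le\sum_{s\le k}S_{s,l}^2\le\tau S_{k+1,l}^2$. So $S_{k,l}^2\ge1/(2e)$ and $D_{k,l}^{-1/2}\le2e\omega_k$. Moreover, either $c_{k,l}=1$, or $c_{k,l}\ge1/D_{k,l}\gtrsim1$ by (b).
\end{proof}

Starting from $\Theta_0$, consider a recursion
\begin{equation}\label{eq:rec}
\Theta_{s+1}=\big[\Theta_s+\Us(S_s^2a_s+S_sb_s)+P_sS_sa_s+Q_s\big]\Gamma_s,\qquad a_s=\Us^\top\Theta_s .
\end{equation}
The invertible matrices $\Gamma_s$ only select a basis, and we are free to choose them. The perturbations $b_s\in\R^{d\times d}$ and $P_s,Q_s\in\R^{n\times d}$ will satisfy
\begin{gather}
\|b_s\|,\ \|P_s\|,\ \|Q_s\|\le\delta_1\omega_s,\label{N1}\\
\|b_se_l\|,\ \|\Us^\top Q_se_l\|\le\delta_1c_{s,l}\quad\text{for all }l .\label{N2}
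\end{gather}
Write $\Gamma_{s,k}=\Gamma_s\cdots\Gamma_{k-1}$ and $\Gamma_{k,k}=I$. Applying $\cP_\perp$ to \eqref{eq:rec} and iterating gives
\begin{equation}\label{eq:expand}
\Theta_k=\Us a_k+G\Gamma_{0,k}+\sum_{s<k}\cP_\perp(Q_s+P_sS_sa_s)\Gamma_{s,k}.
\end{equation}

\begin{lem}\label{lem:det}
One can successively choose $\Gamma_0,\Gamma_1,\dots$ and $d\times d$ matrices $\Phi_0=0,\Phi_1,\dots$ so that the following holds whenever \eqref{N1} and \eqref{N2} hold for all $s<k$.
\begin{itemize}
\item[(a)] $\|\Gamma_{s,k}\|_2\le2$ for $s\le k$, and $(\Gamma_{0,k})_{ll}=1$ for $l\notin J_k$.
\item[(b)] $\|a_kc_k^{-1}\|\lesssim1$, and $\|D_s^{1/2}a_s\Gamma_{s,k}c_k^{-1}\|\lesssim1$ for $s<k$.
\item[(c)] $\|\Theta_k\|\lesssim1$, $\ \sigma_{\min}(\Theta_k)\gtrsim1$ and $\dist\big(\Theta_k,\prod_{s<k}(\lambda_sI+XX^\top)U_0\big)\lesssim\delta_1$.
\item[(d)] $\|\Gamma_{s,k}\Phi_k\|+\|D_s^{1/2}a_s\Gamma_{s,k}\Phi_k\|\lesssim1$ for $s<k$.
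\item[(e)] The matrix $E_k=\Us S_k-\Theta_k\Phi_k$ satisfies $\|E_k\|\lesssim\omega_k$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Choice of $\Gamma_s$.} Let $\|\cdot\|_1$ be the sum of the absolute values of the entries. We maintain $a_s=L_sc_s$, where $L_s$ is lower triangular and $\|L_s^{\pm1}\|_1\le2\|L_0^{\pm1}\|_1$. Omit the index $s$ for the moment. On lower triangular matrices, the map $L\mapsto D^{1/2}LD^{-1/2}$ does not increase the absolute value of any entry. Put $L'=D^{1/2}LD^{-1/2}$, so that $D^{1/2}a=L'D^{1/2}c$. The product of $\Us^\top$ and the bracket in \eqref{eq:rec} is $D^{1/2}L'(I+\cE)D^{1/2}c$, where
\[
\cE=L'^{-1}D^{-1/2}\big[(Sb+\Us^\top Q)c^{-1}D^{-1/2}+\Us^\top PSD^{-1/2}L'\big].
\]
Since $c_l\ge n^{-1/2}$, conditions \eqref{N1} and \eqref{N2} bound the $l$-th columns of $b$ and $\Us^\top Q$ by $\delta_1\hat\omega_sc_l$. Since $\|SD^{-1/2}\|_2\le1$, we get $\|\cE\|\lesssim\delta_1\hat\omega_s$.

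There is a unit upper triangular $F$ such that $(I+\cE)F=I+\cE'$ is lower triangular and $\|F-I\|+\|\cE'\|\le C\|\cE\|$. Indeed, $F-I$ must equal minus the strictly upper triangular part of $\cE F$, and this equation is a contraction. Set
\begin{equation}\label{eq:gamma}
\Gamma_s=c_s^{-1}D_s^{-1/2}F_sD_s^{-1/2}c_{s+1},\qquad\hat L_s=L_s'(I+\cE_s'),\qquad L_{s+1}=D_s^{1/2}\hat L_sD_s^{-1/2}.
\end{equation}
Then $a_{s+1}=L_{s+1}c_{s+1}$ and
\[
\|L_{s+1}^{\pm1}\|_1\le\|\hat L_s^{\pm1}\|_1\le(1+\Lambda^C\delta_1\hat\omega_s)\|L_s^{\pm1}\|_1 .
\]
By Lemma \ref{lem:sched}(a), the product of all these factors is at most $2$. This maintains the invariant. In the same way, $\prod_s(1+\|F_s-I\|)\le2$.

\emph{Parts (a) and (b).} For $l'\le l$, the $(l',l)$ entry of $\Gamma_s$ is that of $F_s$ multiplied by
\[
\frac{c_{s+1,l}}{c_{s,l'}\sqrt{D_{s,l'}D_{s,l}}}\le\frac{c_{s+1,l}}{c_{s,l}D_{s,l}}\le1 .
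\]
So $\Gamma_s$ is upper triangular with diagonal part $\Gamma_s^0=c_{s+1}c_s^{-1}D_s^{-1}$, and $\|\Gamma_s-\Gamma_s^0\|\le\|F_s-I\|$. The diagonal entries lie in $(0,1]$ and equal $1$ outside $J_{s+1}$. This gives (a). Part (b) follows from $a_kc_k^{-1}=L_k$ and
\[
D_s^{1/2}a_s\Gamma_{s,k}c_k^{-1}=L_s'F_sD_s^{-1/2}\prod_{s<r<k}\big(D_r^{-1/2}F_rD_r^{-1/2}\big).
\]

\emph{Part (c).} With zero perturbations, the construction gives $\Theta_k^0=\Us L_k^0c_k+G\Gamma^0_{0,k}$, where $L_0^0=L_0$ and $L_{s+1}^0=D_sL_s^0D_s^{-1}$. This matrix has the same column space as $\prod_{s<k}(\lambda_sI+XX^\top)U_0$. Its two terms have orthogonal ranges, and for each $l$ either $c_{k,l}=1$ or $(\Gamma^0_{0,k})_{ll}=1$. So \eqref{eq:event} gives $\|\Theta_k^0\|\lesssim1$ and $\sigma_{\min}(\Theta_k^0)\gtrsim1$. Summing the one-step errors gives $\|L_k-L_k^0\|+\|\Gamma_{0,k}-\Gamma_{0,k}^0\|\lesssim\delta_1$. By (a), (b) and \eqref{N1}, the sum in \eqref{eq:expand} has norm $\lesssim\delta_1\sum_s\omega_s\lesssim\delta_1$. Hence $\|\Theta_k-\Theta_k^0\|\lesssim\delta_1$, which proves (c).

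\emph{Parts (d) and (e).} Let $I_J$ be the coordinate projector onto $J=J_k$, and put $\Phi_k=I_JL_k^{-1}S_k$. For $k=0$, we have $\Phi_0=0$, and (e) follows from Lemma \ref{lem:sched}(b). Let $k\ge1$, and let quantities without an index refer to time $k-1$. By \eqref{eq:gamma}, $\Phi_k=I_JD^{1/2}\Upsilon$, where $\Upsilon=\hat L^{-1}D^{-1/2}S_k$ satisfies $\|\Upsilon\|\lesssim1$. Since $F$ is upper triangular and $c_kI_J=I_J$,
\[
D^{1/2}c\,\Gamma\Phi_k=FI_J\Upsilon=I_JFI_J\Upsilon .
\]
Together with Lemma \ref{lem:sched}(c), this gives
\begin{equation}\label{eq:gphi}
\|\Gamma\Phi_k\|\lesssim\omega_k,\qquad\|D^{1/2}a\Gamma\Phi_k\|\lesssim1 .
\end{equation}
This is (d) for $s=k-1$. For smaller $s$, write $\Gamma_{s,k}\Phi_k=\Gamma_{s,k-1}(\Gamma\Phi_k)$ and use (a) and (b).

Finally, the rows of $\Us^\top E_k=L_k(I-I_J)L_k^{-1}S_k$ indexed by $J$ vanish, because $L_k$ is lower triangular. So the projector $I-\Us I_J\Us^\top$ fixes $E_k$. Applying it to the definition of $E_k$ and using \eqref{eq:rec}, we get
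\[
\|E_k\|\le\|(I-I_J)S_k\|+\big(\|\Theta\|+\|Q\|+\|(I-I_J)(S^2a+Sb)\|\big)\|\Gamma\Phi_k\|+\|P\|\,\|Sa\Gamma\Phi_k\| .
\]
Each term is $\lesssim\omega_k$, by Lemma \ref{lem:sched}(b), part (c), \eqref{eq:gphi} and \eqref{N1}.
\end{proof}

\subsection{The effect of the network}
Let $\bar U_k=\frac1N\sum_\nu U_{\nu,k}$. We measure disagreement in the damped Fisher metric,
\[
\dis_k=\max_\nu\big\|(U_{\nu,k}-\bar U_k)\,M(\bar U_k,\lambda_k)^{1/2}\big\| .
\]
An iteration of Algorithm \ref{alg} commutes with right multiplication of all $U_{\nu,k}$ by one invertible matrix. This multiplication changes neither $\dis_k$ nor $\hat X_k$. So, in studying one iteration, we may take $\bar U_k$ to be any basis of its column space. We write $\cO_*(x)$ for a quantity of norm at most $\nb^Cx$.

\begin{lem}\label{lem:net}
Let $\bar U_k=\Theta$, $V=V(\Theta)$ and $M=M(\Theta,\lambda_k)$. Suppose that $\dis_k\le\gamma\rho_k\omega_k$ and
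\begin{equation}\label{eq:reg}
\|\Theta\|\le\nb,\qquad\|(\Theta^\top\cP_j\Theta)^{-1}\|_2\le\nb^2\ \text{ for all }j,\qquad\|X-\hat X(\Theta)\|\le\nb\rho_k\omega_k .
\end{equation}
Then iteration $k$ is well defined, and the following hold.
\begin{itemize}
\item[(a)] $U_{\nu,k}-\Theta=\cO_*(\gamma)$ and $\hat X_k-\hat X(\Theta)=\cO_*(\gamma\rho_k\omega_k)$.
\item[(b)] $\bar U_{k+1}=\Theta-\nabla\varphi(\Theta)M^{-1}+\Delta$, where $\Delta$ and $\Delta V^\top/\rho_k$ are $\cO_*(\gamma\omega_k)$.
\item[(c)] If $\hat X(\bar U_{k+1})$ is defined and within $\nb\rho_k$ of $X$, then $\dis_{k+1}\le\gamma\rho_{k+1}\omega_{k+1}$.
\end{itemize}
\end{lem}

\begin{proof}
Write $\rho=\rho_k$, $\omega=\omega_k$, $v_j=v_j(\Theta)$ and $\Delta_\nu=U_{\nu,k}-\Theta$. We have $M^{-1/2}=\cO_*(1/\rho)$ and $\|VM^{-1/2}\|_2\le1$. So $\Delta_\nu$ and $\Delta_\nu V^\top/\rho$ are $\cO_*(\gamma\omega)$, and the local least squares problems are nonsingular. By \eqref{eq:normal},
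\[
v_j(U_{\nu,k})-v_j=(U_{\nu,k}^\top\cP_jU_{\nu,k})^{-1}\big[\Delta_\nu^\top\cP_j(x_j-\Theta v_j)-U_{\nu,k}^\top\cP_j\Delta_\nu v_j\big]=\cO_*(\gamma\rho\omega).
\]
This proves (a). It also gives $M^{-1/2}v_j(U_{\nu,k})=M^{-1/2}v_j+\cO_*(\gamma)$.

Since $|Nw^t_{\nu\nu'}-1|\le N\sigma_W^t\le\gamma$, every column enters $y_\nu$ and $M_\nu$ with a weight within $\gamma$ of $1$. Therefore
\[
y_\nu M^{-1/2}=\nabla\varphi(\Theta)M^{-1/2}+\cO_*(\gamma\rho\omega),\qquad M^{-1/2}M_\nu M^{-1/2}=I+\cO_*(\gamma),
\]
while $\nabla\varphi(\Theta)M^{-1/2}=\cO_*(\rho\omega)$. It follows that
\[
U_{\nu,k}-y_\nu M_\nu^{-1}=\Theta-\nabla\varphi(\Theta)M^{-1}+\Delta_\nu',\qquad\Delta_\nu'M^{1/2}=\cO_*(\gamma\rho\omega).
\]
Averaging over $\nu$ proves (b). The second gossip step gains another factor $\gamma$, so
\[
(U_{\nu,k+1}-\bar U_{k+1})M^{1/2}=\cO_*(\gamma^2\rho\omega).
\]
For (c), it now suffices to show $M(\bar U_{k+1},\lambda_{k+1})\preceq\nb^CM$ and to take $C_2$ large. Since $\Theta^\top\nabla\varphi(\Theta)=0$, we have $\sigma_{\min}(\bar U_{k+1})\ge\sigma_{\min}(\Theta)-\|\Delta\|\ge1/(2\nb)$. Also
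\[
\bar U_{k+1}\big(V(\bar U_{k+1})-V\big)^\top=\hat X(\bar U_{k+1})-\hat X(\Theta)-(\bar U_{k+1}-\Theta)V^\top=\cO_*(\rho).
\]
Hence $M(\bar U_{k+1},\lambda_{k+1})\preceq2V^\top V+\nb^C\rho^2I\preceq\nb^CM$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}
We prove the following statement by induction on $k$. The iterations $s<k$ are well defined. There are bases $\Theta_s$ of the column spaces of $\bar U_s$, for $s\le k$, that obey \eqref{eq:rec} with the choices of Lemma \ref{lem:det}. With $Z_s=[\Theta_s,E_s]$, every $s<k$ satisfies \eqref{N1}, \eqref{N2}, the hypotheses of Lemma \ref{lem:net}, and
\begin{equation}\label{N3}
\big\|[Q_s,P_s]-\Psi(Z_s)\big\|\le\nb^{-3}\omega_s .
\end{equation}
For $k=0$ there is nothing to prove. Assume the statement for $k$.

\emph{Step 1: the trajectory is a chain.} Put $\cJ_s=[I,-\Phi_s]$, so that $Z_s=\Theta_s\cJ_s+[0,\Us S_s]$. By \eqref{eq:expand},
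\begin{equation}\label{eq:Z}
Z_s=\Us(\Us^\top Z_s)+G\,\Gamma_{0,s}\cJ_s+\sum_{r<s}\cP_\perp[Q_r,P_r]\begin{pmatrix}I\\S_ra_r\end{pmatrix}\Gamma_{r,s}\cJ_s\qquad(s\le k).
\end{equation}
By Lemma \ref{lem:det}, all the coefficient matrices have norm $\lesssim1$. Drop the terms with $r\notin\cK$, and replace $[Q_r,P_r]$ by $\Psi(Z_r)$ in the others. By \eqref{N1}, \eqref{N3} and Lemma \ref{lem:sched}(a), the error is $\lesssim\nb^{-3}$, hence at most $\nb^{-2}$. For $C_1$ large, the matrices $Z_s$ with $s\in\cK$ and $s<k$, followed by $Z_k$, therefore form a chain. This choice of $C_1$ is not circular, because the constants in Lemmas \ref{lem:sched} and \ref{lem:det} do not depend on $B$ or $k$.

Since $X=\rho_k(\Theta_k\Phi_k+E_k)\Vs^\top$, we have
\begin{equation}\label{eq:res}
X-\hat X(\Theta_k)=\rho_k\cR(Z_k).
\end{equation}
Lemma \ref{lem:chain}(a,b) and Lemma \ref{lem:det}(c,e) now give \eqref{eq:reg} at time $k$, together with
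\begin{equation}\label{eq:psi}
\|\Psi(Z_k)\|\le B^C\delta\omega_k .
\end{equation}
Moreover, $\dis_k\le\gamma\rho_k\omega_k$. This is clear for $k=0$, and otherwise it is Lemma \ref{lem:net}(c) at time $k-1$. So Lemma \ref{lem:net} applies at time $k$.

\emph{Step 2: the sampling error preserves small overlaps.} Write $\cN=\cN(Z_k)$. We claim that, for every $l$,
\begin{equation}\label{eq:small}
\|\Us^\top\cN\cN^\top\Theta_ke_l\|+\|\Vs^\top\cN^\top\Theta_ke_l\|\le B^C\sqrt\delta\,c_{k,l}.
\end{equation}
For $l\in J_k$ this follows from \eqref{eq:psi}. Fix $l\notin J_k$, and trace the $l$-th column backwards in time by setting
\[
\xi_s=\Gamma_{s,k}e_l,\qquad\psi_s=\Gamma_{0,s}^\top\xi_0/\|\xi_0\|^2\qquad(s\le k).
\]
By Lemma \ref{lem:det}(a), $\|\xi_0\|\ge1$ and $\|\xi_s\|,\|\psi_s\|\le2$. For $r\le s$,
\begin{equation}\label{eq:dual}
\psi_s^\top\xi_s=1,\qquad\Gamma_{r,s}\xi_s=\xi_r,\qquad\psi_r^\top\Gamma_{r,s}=\psi_s^\top .
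\end{equation}
Let $\cT_s$ be the matrix whose first column is $\xi_s$ and whose other columns are an orthonormal basis of $\psi_s^\perp$. Then $\|\cT_s^{\pm1}\|_2\le C$. Define
\[
\cJ_s'=\big[\cT_s,\ -(I-\xi_s\psi_s^\top)\Phi_s\big],\qquad
Z_s'=\Theta_s\cJ_s'+[0,\Us S_s]=\big[\Theta_s\cT_s,\ E_s+\Theta_s\xi_s\psi_s^\top\Phi_s\big].
\]
By Lemma \ref{lem:det}(d), $\|\psi_s^\top\Phi_s\|\le\|\Gamma_{0,s}\Phi_s\|\lesssim1$. Thus $Z_s'$ and $\cJ_s'$ arise from $Z_s$ and $\cJ_s$ through right multiplication by one matrix of norm $\lesssim1$. Also $\cR(Z_s')=\cR(Z_s)$, so $\Psi(Z_s')=\Psi(Z_s)\,\mathrm{diag}(\cT_s,I)$. By \eqref{eq:Z}, and with the same times as in Step 1, the $Z_s'$ form a chain with coefficients
\[
\Pi_s^U=\Us^\top Z_s',\qquad\Pi_s^G=\Gamma_{0,s}\cJ_s',\qquad\Pi_{rs}=\begin{pmatrix}\cT_r^{-1}\\S_ra_r\end{pmatrix}\Gamma_{r,s}\cJ_s' .
\]
By \eqref{eq:dual}, the first column of $\Gamma_{r,s}\cJ_s'$ is $\xi_r$, and its other columns lie in $\psi_r^\perp$. Let $O_0$ be the orthogonal reflection that sends $\xi_0$ to $-\xi_0$. Since $\psi_0$ is parallel to $\xi_0$, we have $O_0\Pi_s^GO_1=\Pi_s^G$. The upper block of $\Pi_{rs}$ has first column $e_1$ and first row $e_1^\top$, so it is also unchanged in $\Pi^\dagger$.

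Consequently, $\Pi$ and $\Pi^\dagger$ differ only in the signs of the first columns of $\Pi_s^U$ and of the lower blocks of $\Pi_{rs}$. These columns are $a_s\xi_s$ with $s\le k$, and $S_ra_r\xi_r$ with $r<k$. By Lemma \ref{lem:det}(b), their norms are $\lesssim c_{k,l}$. So the chain is $Bc_{k,l}$-symmetric. Since $Z_k'e_1=\Theta_ke_l$ and $c_{k,l}\ge n^{-1/2}$, Lemma \ref{lem:chain}(c) proves \eqref{eq:small}.

\emph{Step 3: the next iterate.} Take $\bar U_k=\Theta_k$, and let $V$, $M$ and $\Delta$ be as in Lemma \ref{lem:net}. By \eqref{eq:res}, the matrix of Lemma \ref{lem:id} is $Y=\rho_k(\Us S_k\Vs^\top+\cN)$. That lemma also gives $M\Theta_k^\top\Theta_k=V^\top Y^\top\Theta_k+\lambda_kI$. Hence
\[
\lambda_k^{-1}\bar U_{k+1}M\Theta_k^\top\Theta_k
=\Theta_k+\Delta+\big(\Us S_k\Vs^\top+\cN+\Delta V^\top/\rho_k\big)\big(\Vs S_ka_k+\cN^\top\Theta_k\big).
\]
The right side is the bracket in \eqref{eq:rec}, with
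\[
b_k=\Vs^\top\cN^\top\Theta_k,\qquad P_k=(\cN+\Delta V^\top/\rho_k)\Vs,\qquad Q_k=(\cN+\Delta V^\top/\rho_k)\cN^\top\Theta_k+\Delta .
\]
Since $\cN=\cO_*(1)$, Lemma \ref{lem:net}(b) gives \eqref{N3} at time $k$ when $C_2$ is large. Then \eqref{eq:psi} gives \eqref{N1}, and \eqref{eq:small} gives \eqref{N2}, because $B^C\sqrt\delta\le\delta_1/2$. Lemma \ref{lem:det} supplies $\Gamma_k$, and $\Theta_{k+1}$ is a basis of the column space of $\bar U_{k+1}$. This completes the induction.

\emph{Step 4: conclusion.} By \eqref{eq:res}, Lemma \ref{lem:chain}(b) and Lemma \ref{lem:net}(a), we have $\|\hat X_k-X\|_{\max}\le B^C\rho_k/\sqrt{nT}$ for every $k$. This is \eqref{eq:main1}. By Lemma \ref{lem:det}(c) and Lemma \ref{lem:net}(a), the distance in \eqref{eq:main2} is at most $\Lambda^C\delta_1\le m^{-1/11}$. \qed

\end{document}
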